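# SIGNAL PROCESSING ON GRAPHS: HOW MEMORY REVEALS HIDDEN NODES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A restricted causal graph process is an autoregression of order $M$ whose lag matrices are affine functions of one directed adjacency matrix. Necessary and sufficient conditions are given for its Gaussian law at a subset of the nodes to determine the graph. Among networks of its size, the network is determined up to a change of hidden coordinates exactly when its observability index is at most an effective order $D$, which equals $M$ for almost every filter. On random graphs of sufficient logarithmic degree, observing a fraction $1/D$ of the nodes is therefore necessary and sufficient. With no bound on the number of hidden nodes, the observed subgraph is determined exactly when the index is below $D$ or the filter has at least two reciprocal poles. Guarantees for an unknown filter and for finite samples are also proved.

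***Index Terms*—** Graph Signal Processing, Hidden Nodes, Identifiability, Adjacency Matrix, Time Series

## 1. INTRODUCTION

Measurements of a network rarely cover all of its agents. The missing agents create correlations that resemble edges, and in first-order Gaussian models the two generally cannot be separated. Mei and Moura [1] estimate a graph from fully observed time series using a higher-order model, in which one adjacency matrix acts at every lag. Under that model, influence is filtered in the same way each time it crosses an edge, so a signal carries some record of how far it has traveled.

In this paper, we ask whether this memory can take the place of sensors. The answer depends on three integers, one attached to the network and two to the filter. Roughly, $m$ sensors and $M$ lags identify up to $Mm$ nodes and never more. One spare lag certifies that no further hidden nodes influence the data. Some simple filters, including a single momentum term, make the observed subgraph identifiable whatever is hidden.

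Section 2 reviews related work, and section 3 formulates the problem and gives a reconstruction algorithm. Section 4 states and proves the guarantees. Section 5 applies them to specific filters and random graphs, and section 6 concludes.

## 2. RELATION TO PRIOR WORK

### 2.1. Causal Graph Processes

A Causal Graph Process (CGP) has lag matrices that are polynomials in an adjacency matrix $A\in\mathbb R^{N\times N}$ [2]. The restricted model (rCGP) of [1] is

$$x[k]=w[k]+\sum_{i=1}^M(c_{i0}I+c_{i1}A)\,x[k-i],\qquad c_{10}=0,\quad c_{11}=1,\tag{1}$$

where the noise $w[k]$ has covariance $\Sigma$. We call the real vector $c=(c_{ij})$ the *filter*. Both papers observe every node.

### 2.2. Hidden Nodes

For first-order autoregressions with $m$ observed and at most $m$ hidden nodes, Geiger et al. [3] generically identify the observed subgraph under independent non-Gaussian noise. For Gaussian noise they obtain at most $\binom{2m}{m}$ candidates, provided no edge runs from an observed to a hidden node. Other results require an acyclic hidden graph and a noise ratio condition [4], sparse plus low-rank structure [5], or symmetric weights on large random graphs [6].

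Minimal state-space models with a given spectral density are described in [7, 8]. Hayden et al. [9] apply this description to networks, obtaining uniqueness under diagonal-noise and minimum-phase assumptions. These results do not say which realizations have the form (1). Networks of identical agents with measured inputs are treated in [10].

Our main theorem gives necessary and sufficient conditions with Gaussian noise and no inputs. It permits arbitrary directed feedback and any number of hidden nodes. It assumes no sparsity, genericity, or minimum phase, and it allows poles to cancel in the spectral density.

### 2.3. Tools

The function $\psi$ below is a generalized frequency variable [11], and (5) is a polynomial Lyapunov equation of the kind studied in [12]. The polynomial (4) is a resultant related to the exponential transform [13], and we use the classical power-sum expansion of its reciprocal [14, §I.4]. Lüroth's theorem is combined with Blaschke products in [15]. Our rank arguments follow Ho and Kalman [16] and the flat extension idea of [17].

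## 3. RECOVERING THE GRAPH STRUCTURE

### 3.1. Partially Observed rCGP Model

We observe $y[k]=Cx[k]$, where $C=(I_m\ \ 0)$. Subscripts $O$ and $H$ denote observed and hidden blocks. A *network* is a pair $(A,\Sigma)$ satisfying the assumptions of section 4.1, which include $\Sigma_{OH}=0$. Put

$$R_\ell=(A^\ell)_{OO}.$$

Thus $R_1$ is the observed subgraph, and $R_\ell$ totals the walks of length $\ell$ between observed nodes, including walks through hidden ones.

Networks $(A,\Sigma)$ and $(UAU^{-1},U\Sigma U^\top)$ with $U=\operatorname{diag}(I_m,U_H)$ are *equivalent*. They give the same law of $y$, so recovery up to equivalence is the most that is possible. It determines $N$, the spectrum of $A$, and every $R_\ell$.

It is convenient to allow triples $(A,C,\Sigma)$ with any $C$ of rank $m$ and any $\Sigma\succ0$, up to the similarity $(UAU^{-1},CU^{-1},U\Sigma U^\top)$. Stacking $C$ on a basis of the $\Sigma$-orthogonal complement of its row space gives a $U$ that restores $C=(I_m\ \ 0)$ and $\Sigma_{OH}=0$. Two triples in this form are similar exactly when they are equivalent. In any coordinates,

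$$R_\ell=K_\ell K_0^{-1},\qquad K_\ell=CA^\ell\Sigma C^\top.\tag{2}$$

Define

$$a(s)=s^M-\sum_i c_{i0}s^{M-i},\qquad b(s)=\sum_i c_{i1}s^{M-i},\qquad \psi=a/b,$$

and $Q_X(u,v)=C(uI-A)^{-1}X(vI-A^\top)^{-1}C^\top$. The spectral density $S$ of $y$ is rational, and

$$Z(s):=b(s)b(1/s)S(s)=Q_\Sigma\big(\psi(s),\psi(1/s)\big).\tag{3}$$

Knowing the law of $y$ is the same as knowing $S$. Let $\Omega$ be the open set of $\lambda\in\mathbb C$ for which all roots of $a-\lambda b$ lie in the open unit disc.

### 3.2. Three Integers

**Observability index.** Let $\mathcal O_n$ stack $C,CA,\dots,CA^{n-1}$. The index $\nu$ is the least $n$ with $\operatorname{rank}\mathcal O_n=N$. These ranks increase strictly until $n=\nu$.

**Effective order.** An *all-pass* is a real finite Blaschke product $B$ with $B(0)=0$. Write $\psi=\varphi\circ B$ with $\varphi$ rational and $B$ an all-pass of the largest possible degree. The effective order is $D=\deg\varphi$. Typically $\varphi=\psi$ and $D=M$ (section 5.1).

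**Reciprocal poles.** Let $d$ count, with multiplicity, the poles $r$ of $\varphi$ on the Riemann sphere for which $1/r$ is also a pole. Here $0$ and $\infty$ are reciprocal.

### 3.3. Formulation and Algorithm

Like $\psi$, the function $\varphi$ has a simple pole at $\infty$. Hence $\varphi=p/q$ with $p,q$ real and coprime, $p$ monic of degree $D$, and $\deg q=D-1$. Let $t_1(u),\dots,t_D(u)$ be the roots of $p-uq$. Since $B$ preserves the disc and its complement, $u\in\Omega$ exactly when all $|t_i(u)|<1$. Define

$$F(u,v)=\prod_{i,j=1}^D\big(1-t_i(u)t_j(v)\big)=\sum_{i,j=0}^D F_{ij}u^iv^j.\tag{4}$$

Let $W$ solve

$$\mathcal L_A(W):=\sum_{i,j}F_{ij}A^iW(A^\top)^j=\Sigma,\tag{5}$$

and put $G_{ij}=CA^iW(A^\top)^jC^\top$. Lemmas 1 and 2 justify these definitions. For $M=1$, we have $F=1-uv$, and $W$ is the state covariance.

Given $S$ and $c$, reconstruction has three steps.

1. For $j<D$, form the rational function
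$$\Phi_j(u)=-\sum_{n=1}^D\frac{v_n^{\,j}\,Z(s_n)}{\partial_vF(u,v_n)},\qquad B(s_n)=t_n(u),\quad v_n=\psi(1/s_n).\tag{6}$$
Obtain $G_{ij}=G_{ji}^\top$ as the sum of the residues of $u^i\Phi_j(u)$ in $\Omega$.

2. For $\ell<d$, obtain $R_\ell$ from (2) and
$$K_\ell=\sum_{i,j}F_{ij}G_{\ell+i,j}.\tag{7}$$

3. If $\nu\le D$, factor $(G_{ij})_{i,j<D}=VV^\top$ with $V$ of full column rank. Return $\widehat A=V^+(G_{i+1,j})_{i,j<D}(V^+)^\top$, the first block row $\widehat C$ of $V$, and $\widehat\Sigma=\mathcal L_{\widehat A}(I)$.

## 4. IDENTIFIABILITY GUARANTEES

### 4.1. Assumptions

**(A1)** The polynomials $a$ and $b$ are coprime. A common factor would be a scalar filter applied to all the noise.

**(A2)** The process is stable, meaning that $\operatorname{spec}A\subset\Omega$, and is in steady state.

**(A3)** The noise is i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$ and $\Sigma_{OH}=0$. Without the last condition, adding observed signals to the hidden coordinates would alter $A_{OO}$.

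**(A4)** The pair $(C,A)$ is observable. This loses nothing, since the quotient by the unobservable subspace has the same $S$ and the same $R_\ell$.

### 4.2. Main Result

A *competitor* of a network is a network, of any finite size, with the same filter and the same law of $y$.

**Theorem 1 (Main result).** *Under (A1)–(A4), the following hold for every filter and every network.*

*(a) If $\nu<D$, every competitor is equivalent to the network.*

*(b) If $\nu=D$, every competitor with at most $N$ nodes is equivalent to the network, but there is a competitor with $N+2$ nodes.*

*(c) If $\nu>D$, there is a family of pairwise inequivalent $N$-node competitors with $n(n+1)/2$ parameters, where $n=N-\operatorname{rank}\mathcal O_D$.*

*(d) For $\ell\ge1$, all competitors have the same $R_\ell$ if and only if*
$$\nu<D\quad\text{or}\quad \ell<d.$$
*Otherwise, two additional hidden nodes suffice to change $R_\ell$.*

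*(e) If the network and its competitors are required to have identity noise covariance, then (d) holds with exactly one further identifiable case: $\nu=D$ and $d=0$.*

The proof rests on a complete description of what the law determines.

### 4.3. What the Observed Law Determines

**Lemma 1.** *The function $F$ is a real symmetric polynomial of degree $D$ in each variable, with these properties.*

*(i) It has no zero in $\Omega\times\Omega$, and $F(\lambda,\bar\lambda)>0$ for $\lambda\in\Omega$.*

*(ii) The coefficient $f(u)$ of $v^D$ has degree $D-d$.*

*(iii) $F(\psi(s),\psi(1/s))\equiv0$. For all but finitely many $u$, the roots of $F(u,\cdot)$ are the numbers $v_n$ in (6), and they are distinct.*

*Proof.* Put $p^*(t)=t^Dp(1/t)$ and $q^*(t)=t^Dq(1/t)$. Then

$$F(u,v)=\prod_i\big(p^*(t_i(u))-v\,q^*(t_i(u))\big).\tag{8}$$

This is symmetric in the roots of a monic polynomial, so it is a real polynomial in $u$ and $v$. Symmetry in $(u,v)$ and (i) follow from the product in (4).

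Write $q^*(t)=q_0\,t\prod_{q(r)=0}(1-rt)$. Then (8) gives

$$f(u)=q_0^D\,\big(p(0)-uq(0)\big)\prod_{q(r)=0}\big(p^*(r)-uq^*(r)\big).$$

There is one factor for each pole of $\varphi$, the first belonging to $\infty$. By coprimality, none vanishes identically. A factor is constant exactly when the reciprocal of its pole is a pole. This proves (ii) and the degree statement.

Since $B(1/s)=1/B(s)$, we have $v_n=\varphi(1/t_n(u))$, and (8) gives all of (iii) except distinctness. For that, it suffices to show that $\varphi(t)$ and $\varphi(1/t)$ generate $\mathbb R(t)$. The map $t\mapsto(\varphi(t),\varphi(1/t))$ is then injective off a finite set.

By Lüroth's theorem, they generate $\mathbb R(g)$ for some real rational $g$. This field is invariant under $t\mapsto1/t$, so $g(1/t)=\sigma(g(t))$ for a real Möbius map with $\sigma^2=\mathrm{id}$. We cannot have $\varphi(1/t)=\varphi(t)$, because fibers over $\Omega$ lie in the disc. Thus $\sigma\ne\mathrm{id}$. It fixes the real point $g(1)$, so both of its fixed points are real. Moving them to $\pm1$, we may assume $g(1/t)=1/g(t)$. In particular, $|g|=1$ on the unit circle.

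Write $\varphi=\varphi_1\circ g$ and choose $z_0$ with $\varphi_1(z_0)\in\Omega$. The whole fiber $g^{-1}(z_0)$ lies in the open disc. Hence $|z_0|\ne1$, since otherwise the fiber would be invariant under $t\mapsto1/\bar t$. Replacing $g$ by $1/g$ if needed, assume $|z_0|<1$.

The number of solutions of $g(t)=z$ in the disc is constant for $|z|<1$. So all zeros of $g$ lie inside the disc, all poles lie outside, and $g$ is a Blaschke product. A real automorphism of the disc makes $g(0)=0$. Now $\psi$ factors through the all-pass $g\circ B$, and maximality forces $\deg g=1$. ∎

The proof shows that $\psi(s)$ and $\psi(1/s)$ generate $\mathbb R(B)$. Thus $B$ is unique up to sign, and $d$ is well defined.

**Lemma 2.** *The map $\mathcal L_A$ is invertible, and $W\succeq\Sigma$. For a contour in $\Omega$ enclosing $\operatorname{spec}A$ and no point outside $\Omega$,*

$$W=\frac1{2\pi\mathrm i}\oint(uI-A)^{-1}\,\Sigma\,F(u,A^\top)^{-1}\,du.\tag{9}$$

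*Proof.* The eigenvalues of $\mathcal L_A$ are the numbers $F(\lambda,\mu)\ne0$ with $\lambda,\mu\in\operatorname{spec}A$. Apply $\mathcal L_A$ to the right side of (9). Each $A^i$ may be replaced by $u^i$ under the integral, because the difference is holomorphic in $\Omega$. The result is $\Sigma$, which proves (9).

The power sums $\pi_n(u)=\sum_it_i(u)^n$ are real polynomials, and on $\Omega\times\Omega$,

$$\frac1{F(u,v)}=\exp\sum_{n\ge1}\frac{\pi_n(u)\pi_n(v)}n.$$

By Cauchy's formula, $\pi_n(A)$ decays geometrically, locally uniformly in $A$. Put $\mathcal E(X)=\sum_n\pi_n(A)X\pi_n(A)^\top/n$. Then $\mathcal L_A^{-1}=\exp\mathcal E$ for diagonalizable $A$, and for all stable $A$ by continuity. Since $\mathcal E$ preserves positive semidefiniteness, $W=\Sigma+\mathcal E(\Sigma)+\cdots\succeq\Sigma$. ∎

**Theorem 2.** *Two stable triples with the same filter, of any sizes, give the same law of $y$ if and only if $G_{ij}=G'_{ij}$ whenever $\min(i,j)<D$.*

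*Proof.* Fix $j<D$ and $u\in\Omega$ outside a finite set. As a function of $v$,
$$Q_\Sigma(u,v)\,v^j/F(u,v)$$
is $O(v^{-2})$ at infinity, so its residues sum to zero. Its poles lie in $\operatorname{spec}A\subset\Omega$ and at the simple roots $v_n\notin\Omega$. By (3), the residues at the $v_n$ sum to $-\Phi_j(u)$. Therefore

$$\Phi_j(u)=C(uI-A)^{-1}\,\Sigma\,F(u,A^\top)^{-1}(A^\top)^jC^\top.$$

By (9), the residues of $u^i\Phi_j(u)$ in $\Omega$ sum to $G_{ij}$. As $\Phi_j$ depends only on $S$ and $c$, this proves necessity and justifies step 1.

Conversely, expand $Q_W=\sum_{i,j\ge0}G_{ij}u^{-i-1}v^{-j-1}$. By (5), $Q_\Sigma$ consists of the terms of $FQ_W$ in which both exponents are negative. Suppose that $\Delta=Q_W-Q'_{W'}$ contains only terms with $i,j\ge D$. Then all exponents in $F\Delta$ are negative, so

$$Q_\Sigma-Q'_{\Sigma'}=F\Delta.$$

The poles of $\Delta$ occur only where $u$ or $v$ is an eigenvalue of $A$ or $A'$. We may therefore substitute $(u,v)=(\psi(s),\psi(1/s))$, and Lemma 1(iii) gives $Z=Z'$. ∎

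### 4.4. Proof of Theorem 1

**Uniqueness in (a) and (b).** For $n\le D$, every competitor shares the matrix

$$(G_{ij})_{i,j<n}=\mathcal O_nW\mathcal O_n^\top.$$

Since $W,W'\succ0$, the matrices $\mathcal O_n$ and $\mathcal O'_n$ have the same column space. If $\nu<D$, then $\operatorname{rank}\mathcal O'_{D-1}=\operatorname{rank}\mathcal O'_D=N$. The ranks have stopped growing, so $N'=N$. If $\nu=D$ and $N'\le N$, then $\operatorname{rank}\mathcal O'_D=N$ again gives $N'=N$.

In both cases $\mathcal O_D=\mathcal O'_DU$ for an invertible $U$. Hence $C=C'U$ and $W'=UWU^\top$. The matrix $(G_{i+1,j})_{i,j<D}=\mathcal O_DAW\mathcal O_D^\top$ is also shared, which gives $A'=UAU^{-1}$. Then (5) gives $\Sigma'=U\Sigma U^\top$. Step 3 is this computation in coordinates where $W=I$.

**Part (c).** The symmetric matrices $X$ with $\mathcal O_DX=0$ form a space of dimension $n(n+1)/2$. For small $X$ in this space, $\Sigma+\mathcal L_A(X)\succ0$, and Theorem 2 shows that $(A,C,\Sigma+\mathcal L_A(X))$ is a competitor. A similarity fixing the observable pair $(C,A)$ is the identity. Since $\mathcal L_A$ is injective, these competitors are pairwise inequivalent.

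**Sufficiency in (d) and (e).** The case $\nu<D$ follows from (a). Suppose $\ell<d$. By Lemma 1(ii), each nonzero term of (7) with $j=D$ has $i\le D-d$, and hence $\ell+i<D$. So Theorem 2 determines $K_\ell$, and likewise $K_0$.

Suppose next that $\nu=D$, $d=0$, and $K_0=K_0'=I$. Then $F_{DD}\ne0$, so (7) with $\ell=0$ determines $G_{DD}$ as well. It follows that $\operatorname{rank}\mathcal O'_{D+1}=N=\operatorname{rank}\mathcal O'_D$. Thus $N'=N$, and (b) applies.

**Adding two hidden nodes.** Let $\nu\ge D$. There is a real vector $\xi_0$ with

$$CA^i\xi_0=0\quad(i<D-1),\qquad \eta:=CA^{D-1}\xi_0\ne0.$$

Choose a nonreal $\lambda\in\Omega\setminus\operatorname{spec}A$ such that $\xi_1=(A-\lambda I)^{-1}\xi_0$ satisfies $C\xi_1\ne0$. The last condition excludes finitely many $\lambda$. Let $e=(1,\mathrm i)^\top$, and define real matrices $J$ and $C_2$ by $Je=\lambda e$ and $C_2e=-C\xi_1$. Put

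$$\widetilde A=\operatorname{diag}(A,J),\qquad \widetilde C=(C\ \ C_2),\qquad \xi=\begin{pmatrix}\xi_1\\ e\end{pmatrix}.$$

No eigenvector of $\widetilde A$ lies in $\ker\widetilde C$, so this pair is observable. Moreover,

$$\widetilde C\widetilde A^j\xi=C(A^j-\lambda^jI)\xi_1=\sum_{i<j}\lambda^{j-1-i}CA^i\xi_0.\tag{10}$$

This vanishes for $j<D$. For $j\ge D$ it is a polynomial in $\lambda$ with leading term $\lambda^{j-D}\eta$. Set

$$X=\operatorname{Re}(\xi\bar\xi^{\,\top}),\qquad \widetilde\Sigma=\operatorname{diag}(\Sigma,0)+\varepsilon\mathcal L_{\widetilde A}(X).$$

The lower diagonal block of $\widetilde\Sigma$ is $\varepsilon F(\lambda,\bar\lambda)I_2\succ0$, and its off-diagonal blocks are $O(\varepsilon)$. Hence $\widetilde\Sigma\succ0$ for small $\varepsilon>0$. We have $\widetilde W=\operatorname{diag}(W,0)+\varepsilon X$ and $\widetilde{\mathcal O}_DX=0$. By Theorem 2 the new triple is a competitor, which completes (b).

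**Necessity in (d).** In $\widetilde C\widetilde A^\ell\mathcal L_{\widetilde A}(X)\widetilde C^\top$, only the terms with $j=D$ survive. Thus

$$\widetilde K_\ell=K_\ell+\varepsilon\,\big(\operatorname{Re}z_\ell(\lambda)\big)\eta^\top,\qquad z_\ell(\lambda)=\widetilde C\widetilde A^\ell f(\widetilde A)\xi.$$

By (10), $z_\ell$ is a vector polynomial with real coefficients. It is zero for $\ell<d$ and has degree exactly $\ell-d$ otherwise. By (2), $\widetilde R_\ell=R_\ell$ holds if and only if

$$\operatorname{Re}\big(z_\ell(\lambda)-R_\ell z_0(\lambda)\big)=0.$$

Let $\ell\ge\max(d,1)$. If $d\ge1$, then $z_0=0$. If $d=0$, then $z_0$ is constant and $z_\ell$ is not. In both cases $z_\ell-R_\ell z_0$ is a nonzero real polynomial, so its real part cannot vanish on an open subset of $\mathbb C$. Some admissible $\lambda$ therefore changes $R_\ell$.

**Necessity in (e).** It is enough to keep $\widetilde K_0=K_0$, since an equivalence then whitens the hidden noise. This already holds when $d\ge1$. In the remaining case, $d=0$ and $\nu>D$. Choose a real $\zeta\in\ker\mathcal O_D$ with $CA^D\zeta\ne0$, take $\xi_0=A\zeta$, and subtract $\operatorname{diag}(\zeta\zeta^\top,0)$ from $X$.

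The construction still gives a competitor, with the constant $CA^\ell f(A)\zeta$ subtracted from $z_\ell$. This cancels $z_0=F_{DD}\eta$ and leaves $z_\ell$ nonconstant for $\ell\ge1$. The preceding argument applies. ∎

### 4.5. Unknown Filter

When the size is known, the filter can generically be identified too.

**Theorem 3.** *Fix $c$ and $\Sigma$ satisfying (A1) and (A3). Fix a directed graph on $N\ge3$ nodes that has all self-loops and admits an observable weighting. For almost every stable weighting $A$, every stable rCGP of order at most $M$, with at most $N$ nodes and the same law of $y$, has filter $c$.*

*Proof.* We first show that $S$ almost always has $MN$ distinct poles in $0<|s|<1$. Almost every weighting is observable and has simple eigenvalues. Fix one, and consider its stable shifts $A+\tau I$. For all but finitely many $\tau$, the fibers of $\psi$ over the eigenvalues consist of $MN$ distinct nonzero points $s_0$, each with $b(1/s_0)\ne0$.

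Let $\psi(s_0)=\lambda+\tau$, where $A\xi=\lambda\xi$ and $A^\top\zeta=\lambda\zeta$. The residue of $S$ at $s_0$ is a nonzero multiple of

$$C\xi\;h\big(\psi(1/s_0)-\psi(s_0)\big)^\top,\qquad h(z)=C\big((z+\lambda)I-A\big)^{-1}\Sigma\zeta.$$

By observability, $C\xi\ne0$ and $h\not\equiv0$. Neither depends on $\tau$. The function $\psi(1/s)-\psi(s)$ changes sign under $s\mapsto1/s$ and is nonzero because $\Omega\neq\emptyset$, so it is nonconstant. The residue therefore vanishes for only finitely many $s_0$, and hence finitely many $\tau$. Fubini's theorem proves the claim.

Pad the other model's filter with zeros to order $M$. All $MN$ poles must be roots of $\det(a'I-b'A')$, so $N'=N$ and

$$\prod_i(a'-\lambda_i'b')=\prod_i(a-\lambda_ib).$$

The left side partitions these roots into $N$ blocks of size $M$ whose monic polynomials span a plane. We claim that, for $(\lambda_i)$ outside a proper algebraic subset of $\mathbb C^N$, the blocks must be the fibers $\psi^{-1}(\lambda_i)$.

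The exceptional tuples form a constructible set. If the claim fails, this set contains a ball of distinct noncritical values on which the roots are holomorphic. There are finitely many partitions, so for one of them, different from the fiber partition, the coefficient matrix has rank at most two identically. This identity persists under analytic continuation.

After relabeling, some block $P$ contains roots $x_1,x_2$ from fibers 1 and 2. It misses a root $x_3$ of fiber 3, which lies in another block $P'$. Move $x_3$ to $x_1$ along a path that avoids poles and critical fibers, and continue $\lambda_3=\psi(x_3)$ accordingly. At the end, $x_1$ occurs exactly twice among all the roots, and $x_2$ occurs once. The polynomials of $P$ and $P'$ both vanish at $x_1$, but only the first vanishes at $x_2$. The polynomial of a third block does not vanish at $x_1$. These three are independent, a contradiction.

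Diagonal weightings realize every real spectrum, so the exceptional weightings form a null set. For all others, $\operatorname{span}(a',b')=\operatorname{span}(a,b)$. In this plane, $b$ is the only monic polynomial of degree $M-1$, and $a$ is the only monic polynomial of degree $M$ without an $s^{M-1}$ term. Hence $c'=c$. ∎

### 4.6. Finite Samples

For weak coupling, the case $\ell<d$ admits a rate that does not depend on the number of hidden nodes.

**Theorem 4.** *Let the filter be known, with $0\in\Omega$, and let $1\le\ell<d$. For every $\gamma<1/2$ there is $L>0$ with the following property. For each $\kappa\ge1$, some estimator based on $T$ consecutive samples of $y$ satisfies*

$$\mathbb E\|\widehat R_\ell-R_\ell\|=O(T^{-\gamma})$$

*uniformly over all networks with $\|A\|\le L$ and $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. The constant depends only on $c,m,\kappa,\gamma$.*

*Proof.* Let $\beta=\max_{|s|=1}|1/\psi(s)|$, and let $\Theta(s)=a(s)/(s^Ma(1/s))$, a Blaschke product. For $|s|\le1$, the maximum principle gives

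$$|\psi(s)|\ge|\Theta(s)|/\beta,\qquad|\psi(1/s)|\ge1/\beta.$$

In particular, $\{|u|<1/\beta\}\subset\Omega$. Fix $0<L_0<1/\beta$ such that the circle $|u|=L_0$ avoids the exceptions in Lemma 1(iii). Let $\tau_0\in(0,1)$ be the minimum of $|\Theta|$ on $\{|\psi|=L_0\}$. Choose $L$ so small that $\tau=2\beta L<\tau_0$ and $\theta=\log\tau_0/\log\tau<1-2\gamma$. Then $2L<L_0$.

Take two networks in the class, and put $\delta=\max_{|s|=1}\|S-S'\|$. By (3), $Z$ and $Z'$ are holomorphic and bounded by $\kappa/L^2$ on $\{\tau\le|\Theta|\le1\}$. There $\log\|Z-Z'\|$ is subharmonic and $\log|\Theta|$ is harmonic. The maximum principle gives $\|Z-Z'\|=O(\delta^{1-\theta})$ wherever $\tau_0\le|\Theta|\le1$.

Integrating $u^i\Phi_j(u)$ over $|u|=L_0$ gives the same bound for each $G_{ij}-G'_{ij}$ needed in (7). Since $K_0,K_0'\succeq\kappa^{-1}I$,

$$\|R_\ell-R'_\ell\|=O(\delta^{1-\theta}).\tag{11}$$

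Throughout the class, $S$ is holomorphic and uniformly bounded on a fixed annulus around the unit circle. The autocovariances therefore decay at a uniform geometric rate. By Isserlis' formula, each unbiased sample autocovariance of lag at most $T/2$ has mean error $O(T^{-1/2})$. Truncating their Fourier series at a suitable multiple of $\log T$ gives $\widehat S$ with

$$\mathbb E\max_{|s|=1}\|\widehat S-S\|=O(T^{-1/2}\log T).$$

From a countable dense subfamily of the class, choose a network whose spectral density is within $1/T$ of the least distance to $\widehat S$, and report its $R_\ell$. Then $\delta\le2\max\|\widehat S-S\|+1/T$. Equation (11) and Jensen's inequality finish the proof. ∎

## 5. EXAMPLES

### 5.1. Filters

If $b$ has no root in $|s|>1$, then $D=M$. Indeed, the poles of $B$ lie outside the closed disc and are poles of $\psi$, which leaves only the simple pole at $\infty$.

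Also, $D=M$ for almost every filter with $\Omega\ne\emptyset$. To see this, form (4) from $a,b$ in place of $p,q$. Its discriminant in $v$ vanishes identically when $\deg B>1$. By Lemma 1, it does not for $a=s^M-\frac12$, $b=s^{M-1}$ with $M\ge2$.

| Filter | $D$ | $d$ |
|---|---|---|
| First order | $1$ | $0$ |
| Generic, order $M$ | $M$ | $0$ |
| Moving sum: $a=s^M$, $b=s^{M-1}+\dots+1$ | $M$ | $M-1$ |
| Self-memory: $b=s^{M-1}$, $c_{M0}\ne0$, $M\ge2$ | $M$ | $M$ |
| $a=s^2-1$, $b=s-1/r$, $0<r<1$ | $1$ | $0$ |

In the last row, $\psi=r-rB$ with $B=s(s-r)/(1-rs)$, so the second lag contributes nothing.

The simplest filter that is immune to hidden nodes is the momentum model

$$x[k]=Ax[k-1]+\mu x[k-2]+w[k],\qquad0<|\mu|<1.$$

Here Theorem 1(d) can be checked directly. Expanding (3) at infinity gives

$$-\mu s^2S(s)=K_0+Ys^{-1}+O(s^{-2}),\qquad Y=K_1-K_1^\top/\mu.$$

Hence $A_{OO}=(\mu-1/\mu)^{-1}(\mu Y+Y^\top)K_0^{-1}$ for every hidden graph.

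A fully observed network has $\nu=1$. By parts (a) and (b), its law certifies the absence of hidden influence, for a known filter, exactly when $D\ge2$.

### 5.2. Graph Topologies

**Corollary 1.** *Consider identifiability up to equivalence among networks with at most $N$ nodes.*

*(i) If $m<N/D$, no $N$-node network is identifiable.*

*(ii) Suppose the nodes are covered by disjoint directed paths, each with at most $D$ nodes and ending at an observed node. Then almost every stable weighting is identifiable.*

*(iii) Fix $D$ and $\varepsilon>0$, and observe any preassigned $m=\lceil N/D\rceil$ nodes. If directed edges appear independently with probabilities at least $(1+\varepsilon)D\log N/N$, then (ii) applies with probability tending to one.*

*Proof.* In (i), $\operatorname{rank}\mathcal O_D\le Dm<N$, so Theorem 1(c) applies.

For (ii), we use the standard structural argument [18]. Give the path edges weight one and all other edges weight zero. Then $\mathcal O_D$ contains every coordinate row. Some $N\times N$ minor is thus a nonzero polynomial in the weights, and $\nu\le D$ almost everywhere.

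For (iii), split the nodes into $D$ layers, the first being the observed set and all but possibly the last having size $m$. A random $m\times m$ bipartite graph with edge probability at least $(1+\varepsilon)\log m/m$ has a perfect matching with probability tending to one [19]. Matching each layer into the preceding one produces the paths. ∎

Part (iii) covers Erdős–Rényi graphs and stochastic block models. With self-loops, Theorem 3 removes the need to know the filter.

## 6. CONCLUSION

We determined what the observed law of an rCGP reveals about its graph. The observability index and the effective order decide whether the whole network is identifiable. When it is not, the reciprocal poles decide which walk matrices remain identifiable under arbitrary hidden confounding.

Two questions remain open. Theorem 4 requires weak coupling and does not provide an efficient algorithm, and the optimal rates are unknown. The full CGP model lacks the representation (3), and its exact sensor threshold is not settled here.
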